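\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\ou}{\overline u}
\newcommand{\uu}{\underline u}

\title{On the Complexity of Envy-Free Cake Cutting for Six Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of a cake among six players with five cuts. For monotone $K$-Lipschitz utility functions, we give a deterministic algorithm that finds an $\epsilon$-envy-free division with $\log^{O(1)}(K/\epsilon)$ value queries. It runs in polynomial time when the utility functions are given by polynomial time algorithms. For nonatomic probability measures, $\log^{O(1)}(1/\epsilon)$ Robertson--Webb queries suffice, with no assumption on densities.

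Polylogarithmic query bounds were known for up to five players, and were known to be impossible for seven or more. Six is therefore the largest number of players for which they hold.
\end{abstract}

\section{Introduction}

A cake, modeled by $[0,1]$, is to be cut into $n$ intervals, one for each of $n$ players with different tastes. The division is $\epsilon$-envy-free if no player values another piece more than $\epsilon$ above her own. Fixed-point arguments show that such a division exists even for $\epsilon=0$~\cite{Str80,Su}, although no finite protocol can always find an exact one when $n\ge3$~\cite{Str08}. For which $n$ can an $\epsilon$-envy-free division be found at a cost polynomial in $\log(1/\epsilon)$?

Deng, Qi and Saberi~\cite{DQS} proved that the problem is PPAD-complete and takes $\Theta((1/\epsilon)^{n-2})$ queries when preferences may depend on the whole division. For three players with monotone $K$-Lipschitz utilities they gave an $O(\log^2(K/\epsilon))$ algorithm, and they asked whether more players can be handled. Monotonicity cannot be dropped, even for three players~\cite{HR,HMR}. Hollender and Rubinstein~\cite{HR} solved the case of four players. Five players were solved independently by Mackenzie and Suzuki~\cite{MS} and by Filos-Ratsikas, Hollender, Latifian and Tyrovolas~\cite{FHLT}.

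In the other direction, Mackenzie and Suzuki~\cite{MS} proved that seven or more players need $\Omega(\epsilon^{-1/3})$ queries, even when the utilities are measures with bounded densities. They left six players as the one open case. For six measures in the Robertson--Webb model, the best bounds were the $\Omega(\log(1/\epsilon))$ and $O(1/\epsilon)$ of Br\^anzei and Nisan~\cite{BN}.

This paper settles that case. 1) For six players with monotone $K$-Lipschitz utilities, $\log^{O(1)}(K/\epsilon)$ value queries suffice. 2) The same algorithm runs in polynomial time if these utilities are given by polynomial time algorithms. 3) For six arbitrary nonatomic probability measures, $\log^{O(1)}(1/\epsilon)$ Robertson--Webb queries suffice. The exponents are absolute constants. Both they and the constant factors are large, and we have not tried to reduce them. The proof has three parts.

\paragraph{Index from coarse information:}
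As in~\cite{DQS}, we keep a region of odd index in the space of cuts and split it repeatedly. This space has dimension five, so a region is bounded by four-dimensional walls. For a box of cuts, monotonicity gives a bipartite graph that records which pieces each player might prefer in the box. If a wall is tiled by boxes whose graphs satisfy a Hall-type condition, then these graphs, together with those of lower-dimensional faces, are enough to decide which side to keep. We call such a wall cleared.

\paragraph{Obstacles:}
A subdivision procedure either clears a wall quickly or returns many separated boxes with the same highly connected graph. We call these an obstacle. With six players obstacles are rigid. On a hyperplane where the middle cut is fixed, an obstacle divides the players into two triples, and its boxes form a monotone chain. Counting players then rules out three relative positions of obstacles.

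\paragraph{Passing around an obstacle:}
When such a hyperplane cannot be cleared, we connect any chosen half of it to the boundary of the space by a staircase of cleared walls. The excluded positions force the staircase to end after logarithmically many steps. Two staircases, one on each side, halve the uncleared part of the hyperplane that touches our region. Eventually that part is so thin that it can be cleared, and the region can be split along the hyperplane.

\medskip
Several ingredients come from earlier work. Bisection guided by the players' total demand appears in~\cite{IM,HLS,MS}. Fixing one cut and studying preference graphs with a surplus in Hall's condition is central to~\cite{FHLT}. Adding a small multiple of length to the utilities follows~\cite{HR}. Degrees have been computed from interval enclosures in~\cite{Aberth,FR}, and chain maps from acyclic enclosures in~\cite{KMM}. What we add is the polylogarithmic subdivision, the structure of obstacles, and the way around them.

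\section{Boxes and Demand Graphs}

\subsection{Utility functions}

Player $i\in\{1,\dots,6\}$ assigns the value $v_i(a,b)\ge0$ to the interval $[a,b]$, with $v_i(a,b)=0$ when $b\le a$. A value query returns one such number. We assume the two conditions used in~\cite{HR,MS,FHLT}.
\begin{itemize}
\item Monotonicity: $v_i(a,b)\le v_i(a',b')$ whenever $[a,b]\subseteq[a',b']$.
\item Lipschitz condition: $|v_i(a,b)-v_i(a',b')|\le K(|a-a'|+|b-b'|)$, where $K$ is known.
\end{itemize}
Let $0<\epsilon\le K$ and $L=\log_2(2K/\epsilon)$. After dividing the utilities and $\epsilon$ by $K$, we may take $K=1$. Let $\delta$ be the largest power of two not exceeding $\epsilon/2$, and put
\[
u_i(a,b)=v_i(a,b)+\delta(b-a),\qquad g_f=(\delta/64)^f\quad(1\le f\le5),\qquad h=g_5 .
\]
Everywhere on $[0,1]^2$, increasing $b$ or decreasing $a$ by $t$ raises $u_i$ by an amount between $\delta t$ and $2t$.

We search in $X=[0,1]^5$, so the cuts need not be in order. With $x_0=0$ and $x_6=1$, piece $j$ of $x\in X$ has signed length $x_j-x_{j-1}$ and is worth $u_i(x_{j-1},x_j)$ to player $i$. A \emph{solution} is a point $x$ together with a bijection from players to pieces under which each player's piece is worth at most $8g_1$ less than her best piece.

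A solution is an $\epsilon$-envy-free division. Indeed, some piece has length at least $1/6$, and is worth at least $\delta/6>8g_1$ to everyone. Hence every piece has positive worth to its owner, and so has positive length. The envy under the $v_i$ is at most $8g_1+\delta\le\epsilon$.

A procedure is \emph{fast} if it is deterministic and uses $L^{O(1)}$ queries and steps. \emph{Every procedure below may stop early with a solution.} This ends the whole computation, so we omit this outcome from the statements.

\subsection{Comparing two boxes}

A \emph{box} is a product $B=I_1\times\dots\times I_5\subseteq X$ of closed intervals $I_j=[a_j,b_j]$ with endpoints in $h\mathbb Z$. Coordinate $j$ is \emph{free} if $a_j<b_j$. A $k$-box has $k$ free coordinates. It is a \emph{$k$-cell} if all its free sides have length $h$. Put $I_0=\{0\}$ and $I_6=\{1\}$. Throughout $B$, the worth of piece $j$ to player $i$ lies between
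\[
\uu_{ij}(B)=u_i(b_{j-1},a_j)\qquad\text{and}\qquad \ou_{ij}(B)=u_i(a_{j-1},b_j).
\]

\begin{defi}
The \emph{demand graph} $G(B)$ joins player $i$ to piece $j$ if $\ou_{ij}(B)\ge\uu_{ik}(B)$ for all $k$, with strict inequality for $k<j$. For a set $S$ of pieces, $N_B(S)$ is its set of neighbors, and $|N_B(S)|-|S|$ is its \emph{surplus}. We abbreviate $N_B(\{1,3,6\})$ to $N_B(136)$, and drop the subscript when the graph is clear.
\end{defi}

Computing $G(B)$ takes $O(1)$ queries. Each player is joined to her first best piece at every point of $B$, and $B'\subseteq B$ implies $G(B')\subseteq G(B)$. If all sides of $B$ have length at most $g_1$, then $\ou_{ij}(B)-\uu_{ij}(B)\le4g_1$. For such a box, a perfect matching of $G(B)$ gives a solution.

We call $w\in\{+,0,-\}^5$ a \emph{sign vector from $B$ to $B'$} if the following holds. Let $\eta$ be the largest diameter of $I_j\cup I'_j$ over the coordinates with $w_j=0$, or $0$ if there are none. Whenever $w_j=+$ (respectively $w_j=-$), the side $I'_j$ lies to the right (left) of $I_j$ at distance greater than $6\eta/\delta$. Any positive distance will do if $\eta=0$, and distance $g_f$ will do if $\eta\le g_{f+1}$.

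Set $w_0=w_6=0$. Piece $j$ \emph{stays} if $w_{j-1}=w_j=0$. Otherwise it \emph{grows} if $w_{j-1}\le0\le w_j$, \emph{shrinks} if $w_{j-1}\ge0\ge w_j$, and \emph{slides} if $w_{j-1}=w_j$. If $w\ne0$, some piece grows and some piece shrinks, as one sees at the two ends of a maximal run of equal nonzero signs.

\begin{lemm}\label{compare}
Suppose that from $B$ to $B'$ piece $j$ grows or stays, piece $k$ shrinks or stays, and they do not both stay. Then $N_B(j)\cap N_{B'}(k)=\emptyset$.
\end{lemm}
\begin{proof}
Consider $\uu_{ij}(B')-\ou_{ij}(B)$ and $\uu_{ik}(B)-\ou_{ik}(B')$. Each is at least $-4\eta$ if its piece stays, and greater than $6\eta-2\eta$ otherwise. Their sum is therefore positive. For a player $i$ in both sets, $\ou_{ij}(B)\ge\uu_{ik}(B)$ and $\ou_{ik}(B')\ge\uu_{ij}(B')$, so the sum is nonpositive.
\end{proof}

\subsection{Good boxes}

A graph on the six players and six pieces is \emph{balanced} if it is the support of a doubly stochastic matrix. Such a graph has a perfect matching. All its surpluses are nonnegative, and a set has surplus zero exactly when it consists of the pieces of a union of components. A connected balanced graph is \emph{elementary}. A graph is elementary if and only if every nonempty proper set of pieces has positive surplus~\cite[Theorem 4.1.1]{LP}. A \emph{split graph} is a balanced graph with two components of three pieces each.

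Split graphs would obstruct the subdivision of 3-boxes with $x_2$ and $x_4$ fixed. We avoid this by adding edges. If coordinates $1,3,5$ are all free in $B$ and $G(B)$ contains a split graph, let $G^*(B)$ be $G(B)$ with every player also joined to piece~4. Otherwise let $G^*(B)=G(B)$. Again $B'\subseteq B$ implies $G^*(B')\subseteq G^*(B)$.

\begin{defi}\label{bad}
A 4-box $B$ is \emph{bad} if $G^*(B)$ is elementary. For $k\le3$, a $k$-box $B$ is \emph{bad} if $G(B)$ contains a balanced graph with exactly $5-k$ components, where split graphs are not counted if the free coordinates are $1,3,5$. The other boxes of dimension at most four are \emph{good}.
\end{defi}

A sub-box of a good box is good if it has the same dimension. The demand graph of a bad box has a perfect matching.

\begin{property}\label{surplus}
In the demand graph of a bad 4-box, every nonempty proper set of pieces has positive surplus, except possibly a triple containing piece~4. There is no exception if the fixed coordinate is $x_1$, $x_3$ or $x_5$.
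\end{property}
\begin{proof}
If $G^*=G$, the graph is elementary. Otherwise $G$ contains a split graph, and only its two triples can have surplus zero. The triple without piece~4 has the same neighbors in $G$ as in the elementary graph $G^*$.
\end{proof}

\section{Subdivision and Index}

\subsection{Clearing a wall}

\begin{defi}
An \emph{obstacle} in a 4-box $F$ is a family of $600$ bad 4-boxes in the relative interior of $F$, all with the same demand graph, whose sides in each free coordinate are pairwise disjoint and have endpoints in $g_4\mathbb Z$. It is an \emph{$x_j$-obstacle} if $x_j$ is the fixed coordinate of $F$.
\end{defi}

\begin{lemm}\label{subdivide}
There is a fast procedure that, given a box $F$ of dimension at most four, either tiles $F$ by good boxes of the same dimension or returns an obstacle in $F$. It can return an obstacle only if $F$ has four sides longer than $h$.
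\end{lemm}
The proof is in Appendix A.1.

All chains and homology groups have coefficients in $\mathbb Z_2$. We identify a union of $k$-cells with their sum, and perform set operations cell by cell. A \emph{wall} is a union of 4-cells, and a \emph{region} is a union of 5-cells.

The algorithm keeps a growing list of good 4-boxes. A wall is \emph{cleared} if the list covers it. To try to clear a union of $O(1)$ boxes, we apply Lemma~\ref{subdivide} to each of them and add the tiles to the list. A cleared wall may also contain an obstacle, since a bad box may have a tiling by good ones.

\subsection{Regions of odd index}

Let $\mathbb S$ be the unit sphere of the hyperplane $\{z\in\mathbb R^6:\sum_jz_j=0\}$. It has dimension four. Suppose each player $i$ picks a neighbor $\pi(i)$ in $G^*(B)$. The excess demand is then $\sum_ie_{\pi(i)}-(1,\dots,1)$. The \emph{carrier} $C(B)$ is the intersection of $\mathbb S$ with the convex cone spanned by all these vectors. Clearly $B'\subseteq B$ implies $C(B')\subseteq C(B)$. There are finitely many possible carriers, and we fix a triangulation of $\mathbb S$ in which all of them are subcomplexes.

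\begin{prop}\label{carrier}
If $C(B)$ is empty or not contractible, then $G(B)$ has a perfect matching. If $B$ is a good $k$-box, then $\widetilde H_k(C(B))=0$.
\end{prop}
The proof is in Appendix A.2.

A \emph{frame} is a family of good boxes in which no two $k$-boxes share a $k$-cell, and every facet of a $k$-box is a union of $(k-1)$-boxes of the family. A \emph{labeling} $\phi$ of a frame assigns to each of its $k$-boxes $B$ a $k$-chain in $C(B)$. It sends each point to a single vertex and, extended linearly, satisfies $\partial\phi(B)=\phi(\partial B)$.

\begin{defi}
A region $\Omega$ is \emph{odd} if there are a frame tiling $\partial\Omega$ and a labeling $\phi$ of it for which $\phi(\partial\Omega)$ is the fundamental cycle of $\mathbb S$. The frame and labeling form a \emph{certificate} for $\Omega$.
\end{defi}

\begin{lemm}\label{index}
\begin{enumerate}
\item[(a)] $\partial X$ is tiled by $O(1)$ good boxes, and a fast procedure certifies that $X$ is odd.
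\item[(b)] Suppose a certified odd region is partitioned into two regions, and the boundary of each is given with a tiling by at most $m$ good boxes. Then one of the two can be certified odd in time polynomial in $m$, $L$ and the size of the old certificate. The new certificate has size $(mL)^{O(1)}$, independently of the old one.
\item[(c)] An odd region consisting of one cell gives a solution.
\end{enumerate}
\end{lemm}
The proof is in Appendix A.3. The rest of the paper uses the index only through this lemma.

\section{The Structure of Obstacles}

We call the hyperplane $x_3=c$ \emph{level $c$}, and think of $x_3$ as height. From now on, boxes of obstacles are denoted by $p,p',r$, and so on. We write $p_j<r_j$ if the $j$-th side of $p$ lies strictly to the left of that of $r$.

A \emph{group} is a set of $100$ boxes from one obstacle. Boxes are in \emph{general position} if any two have disjoint sides in every coordinate that is free for at least one of the two.

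\begin{lemm}\label{select}
From at most four groups one can choose one box each, in general position.
\end{lemm}
\begin{proof}
Choose uniformly and independently. Two families of $100$ disjoint intervals have at most $200$ intersecting pairs, because a pair is determined by the left end of its intersection. A fixed point lies in at most one interval of a family. So a given pair of groups fails in a given coordinate with probability at most $1/50$. There are at most $30$ such events.
\end{proof}

The graph of an $x_3$-obstacle is elementary. We say that it has
\begin{center}
\emph{type A} if $N(16)$ and $N(34)$ are complementary triples of players,\\
\emph{type B} if $N(14)$ and $N(36)$ are complementary triples of players.
\end{center}
Every piece has at least two neighbors, so two pieces taken from different pairs have at least four. Hence the types exclude each other, and in both types
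\begin{equation}\label{four}
|N(13)|\ge4,\qquad |N(46)|\ge4 .
\end{equation}
The \emph{class} of the obstacle consists of its type and the triple that contains $N(1)$.

\begin{lemm}\label{types}
Every $x_3$-obstacle has type A or type B. Two $x_3$-obstacles whose levels differ by at most $h$ have the same class. If two boxes of obstacles on one level are in general position, their sign vector is $\pm(+,+,0,-,-)$ for type A and $\pm(+,+,0,+,+)$ for type B.
\end{lemm}
\begin{proof}
Let $p,p'$ be boxes of $x_3$-obstacles, in general position, on levels at most $h$ apart. Their free sides are at least $g_4$ apart, so they have a sign vector $w$ whose only zero is $w_3$. By exchanging the boxes, assume $w_1=+$. Let $T$ and $U$ be the sets of growing and shrinking pieces. Both graphs are elementary, so Lemma~\ref{compare} gives
\[
|T|+|U|+2\le|N_p(T)|+|N_{p'}(U)|\le6 .
\]
Pieces $1,3,4,6$ all lie in $T\cup U$. Hence pieces 2 and 5 slide, and $w=(+,+,0,s,s)$. For $s=-$ we have $T=\{1,6\}$ and $U=\{3,4\}$. For $s=+$ we have $T=\{1,4\}$ and $U=\{3,6\}$. In both cases $N_p(T)$ and $N_{p'}(U)$ are complementary triples.

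Taking $p,p'$ from the same obstacle shows that it has a type. Now take them from two obstacles, using Lemma~\ref{select}. Since $N_p(T)$ and $N_{p'}(U)$ have size three, both obstacles have the type that corresponds to $s$. Since these triples are complementary, the classes agree.
\end{proof}

The next lemma compares levels that are arbitrarily far apart. Here and below we use the fact that a triple cannot contain two disjoint sets of size at least two.

\begin{lemm}\label{across}
Let $p,p'$ be boxes in general position from $x_3$-obstacles of the same class on different levels. Let $w\in\{+,-\}^5$ be the sign vector from $p$ to $p'$.
\begin{enumerate}
\item[(a)] For type A, $(w_1,w_2,w_4,w_5)=\pm(+,+,-,-)$.
\item[(b)] For type B, if $w_2=-$ and $w_3=+$, then $w_4=w_5=-$.
\end{enumerate}
\end{lemm}
\begin{proof}
(a) Assume $w_1=+$, so that piece 1 grows. If piece 6 shrank, $N_p(1)$ and $N_{p'}(6)$ would be disjoint subsets of one triple. So $w_5=-$, and pieces 1 and 6 both grow. If piece $j\in\{2,5\}$ shrank, then $N_{p'}(j)\subseteq N_{p'}(34)$, and $\{j,3,4\}$ would have surplus zero. Hence $w_2=+$ and $w_4=-$.

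(b) Piece 3 grows. If piece 6 shrank, $N_p(3)$ and $N_{p'}(6)$ would be disjoint subsets of one triple. So $w_5=-$, and pieces 3 and 6 both grow. If $w_4=+$, then piece 5 shrinks, and $\{1,4,5\}$ has surplus zero in $p'$. Hence $w_4=-$.
\end{proof}

\begin{lemm}\label{vertical}
The graph of an $x_1$-obstacle or an $x_5$-obstacle has $|N(16)|\ge4$. The graph of an $x_2$-obstacle has $|N(36)|\ge4$.
\end{lemm}
\begin{proof}
By Property~\ref{surplus}, it suffices to show that the two pieces have no common neighbor. Compare two boxes of the obstacle. If $x_1$ or $x_5$ is fixed, exactly one of pieces 1 and 6 stays, and the other grows or shrinks. Lemma~\ref{compare} applies.

If $x_2$ is fixed, each of pieces 3 and 6 grows or shrinks. We are done unless they do the same, so assume that both grow. Then $w_3=+$ and $w_5=-$, so one of pieces 4 and 5 shrinks. Also, one of pieces 1 and 2 grows and the other shrinks. Thus a triple without piece~4 grows, and two pieces shrink. They have at least four and three neighbors, respectively. Since $4+3>6$, this contradicts Lemma~\ref{compare}.
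\end{proof}

We can now exclude the three positions mentioned in the introduction.

\begin{lemm}\label{forbidden}
Let $p,p',p''$ denote boxes of $x_3$-obstacles with one common demand graph, and let $r$ be a box of another obstacle. None of the following can occur with the boxes involved in general position.
\begin{enumerate}
\item[(a)] $r$ belongs to an $x_1$- or $x_5$-obstacle, $p_3<r_3<p'_3$, $r_1<p_1,p'_1$, and $r_5>p_5,p'_5$.
\item[(b)] The type is B, $r_2>p_2,p'_2$, $r_3<p_3=p'_3$, and $r_4>p_4$. In addition, $r$ belongs to an $x_2$-obstacle or $r_4<p'_4$.
\item[(c)] The type is B, $r$ belongs to an $x_2$-obstacle, $p_3=p'_3<r_3<p''_3$, and $p''_2<p'_2<r_2<p_2$.
\end{enumerate}
\end{lemm}
\begin{proof}
Write $N$ for neighborhoods in the common graph. All sign vectors are taken towards $r$ and have no zero entry. By Lemma~\ref{compare}, the neighbors of the growing pieces and those of the shrinking pieces number at most six in total. Our lower bounds on these numbers come from Property~\ref{surplus}, inequality~\eqref{four} and Lemma~\ref{vertical}.

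(a) Pieces 1 and 6 shrink from both $p$ and $p'$. From $p$ we have $w_1=-$ and $w_3=+$, so piece 2 or 3 grows. From $p'$ we have $w_3=-$ and $w_5=+$, so piece 4 or 5 grows. These two pieces have at least three neighbors in the common graph. All of them lie outside $N_r(16)$, which has at least four members. This is impossible.

(b) From $p$ we have $w=(w_1,+,-,+,w_5)$. If $w_5=-$, then pieces $4,6$ grow and $3,5$ shrink, which needs $4+3$ players. So $w_5=+$. If $w_1=-$, then $2,4$ grow and $1,3,6$ shrink, which needs $3+4$ players. So $1,4$ grow and $3,6$ shrink. It follows that $N_r(36)$ is the triple $N(36)$, and so $r$ does not belong to an $x_2$-obstacle.

Therefore $r_4<p'_4$, and from $p'$ we have $w=(w_1,+,-,-,w_5)$. If $w_5=-$, then 6 grows and 3 shrinks. This makes $N(6)$ and $N_r(3)$ disjoint subsets of one triple. If $w_5=+$, then 5 grows and $3,6$ shrink. This gives $N(5)\subseteq N(14)$, so $\{1,4,5\}$ has surplus zero in an elementary graph. Both are impossible.

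(c) From $p''$ we have $w_2=+$ and $w_3=-$, so piece 3 shrinks and piece 1 or 2 grows. If $w_5=+$, then 6 also shrinks and 4 or 5 also grows, which needs $3+4$ players. So $w_5=-$. If $w_4=+$, then $4,6$ grow and $3,5$ shrink, which needs $4+3$ players. So $w_4=-$. Together with Lemmas~\ref{across}(b) and~\ref{types}, this gives
\[
r_j<p''_j<p'_j<p_j\qquad(j=4,5).
\]
From $p$ we now have $w=(w_1,-,+,-,-)$. If $w_1=+$, then $1,3$ grow and $2,4$ shrink, which needs $4+3$ players. So $3,6$ grow and $1,4$ shrink, and $N_r(14)$ is the triple $N(14)$.

Finally, from $p'$ we have $w=(w_1,+,+,-,-)$. If $w_1=+$, then 1 grows and 4 shrinks. This makes $N(1)$ and $N_r(4)$ disjoint subsets of one triple. If $w_1=-$, then 2 grows and $1,4$ shrink. This gives $N(2)\subseteq N(36)$, so $\{2,3,6\}$ has surplus zero. Both are impossible.
\end{proof}

\section{Passing Around the Obstacles}

From now on the list contains the tiling of $\partial X$ from Lemma~\ref{index}(a). Let $P$ be a union of cells of $[0,1]^4$, with coordinates $x_1,x_2,x_4,x_5$. We write $P_c$ for its copy on level $c$, and $\partial^\circ P$ for the part of its boundary that is not in the boundary of $[0,1]^4$.

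\begin{lemm}\label{escape}
Let $a,c\in(0,1)\cap h\mathbb Z$ and $H=\{x_2\le a\}$. For either side of level $c$, a fast procedure extends the list and finds a region $E$ on that side such that $\partial E+H_c$ is cleared. The region $E$ is a sum of $O(L)$ boxes.
\end{lemm}

\begin{proof}
Fix the direction, up or down. Say that $(P,c)$ \emph{escapes} if we have a region $E$ on that side of level $c$ with $\partial E+P_c$ cleared. We use three rules.
\begin{enumerate}
\item[(R1)] If $P_c$ is cleared, then $(P,c)$ escapes. Take $E=\emptyset$.
\item[(R2)] If the complement of $P$ escapes at level $c$, so does $P$. Add to $E$ the whole side of the level.
\item[(R3)] Let $c'$ lie beyond $c$ in our direction, and let $I$ be the interval between them. If $(P\triangle P')_c$ and $\partial^\circ P'\times I$ are cleared and $(P',c')$ escapes, then $(P,c)$ escapes. Add $P'\times I$ to $E$.
\end{enumerate}

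\emph{Sweeping.} Let $W$ be a union of $O(1)$ 4-boxes. Let $y$ be a coordinate that is free in all of them, or the negative of one, and put $W(t)=W\cap\{y\le t\}$. To \emph{sweep} $W$ along $y$, first try to clear it. If this fails, use binary search to find $t$ such that $W(t-h)$ has been cleared and the attempt on $W(t)$ has returned an obstacle. The remaining strip has width $h$, so Lemma~\ref{subdivide} clears it. Thus a sweep either clears $W$, or finds a part $W(t)$ that is cleared and also contains an obstacle.

\emph{The three cases.} Try to clear the whole starting level. If this succeeds, (R1) applies. Otherwise let $\tau$ be the class of the obstacle found. Define signed coordinates $y=(y_1,y_2,y_4,y_5)$ as follows.
\begin{center}
\begin{tabular}{lll}
Case I: & type A, either direction, & $y=(x_1,x_2,-x_4,-x_5)$;\\
Case II: & type B, going down, & $y=(x_1,x_2,x_4,x_5)$;\\
Case III: & type B, going up, & $y=(-x_1,-x_2,-x_4,-x_5)$.
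\end{tabular}
\end{center}
Write $p\prec p'$ if $p$ lies strictly before $p'$ in all four signed coordinates. By Lemma~\ref{types}, boxes of class $\tau$ in general position on one level are comparable under $\prec$. An \emph{upper set} is a subset of $[0,1]^4$ that is closed under increasing the $y_j$. Either $H$ or its complement is an upper set. By (R2), we may start with that set as $P$.

\begin{algo}\label{stairs}
Repeat the following round, with the current upper set $P$ and level $c$.
\begin{enumerate}
\item Sweep $P_c$ along $y_2$. If all of it is cleared, stop. Otherwise we have a cleared part $(P\cap\{y_2\le t\})_c$ with an obstacle in it.
\item If the class of this obstacle is not $\tau$, find and clear an entire level between $c$ and the level of the previous round, and stop.
\item Divide the obstacle into consecutive groups $\cP_0\prec\dots\prec\cP_5$. Choose $k\in\{1,3\}$ so that the smallest interval $[\ell,\rho]$ containing the $y_2$-sides of $\cP_k\cup\cP_{k+1}$ is as short as possible. Choose $o_j\in h\mathbb Z$ strictly between the $y_j$-sides of $\cP_k$ and those of $\cP_{k+1}$. Put
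\[
P'=\begin{cases}
\{y_1\ge o_1\}\cup\{y_5\ge o_5\}&\text{in Case I},\\
\{y_2\ge\rho+h\}\cap\{y_4\ge o_4\}&\text{in Case II},\\
\{y_2\ge o_2\}&\text{in Case III}.
\end{cases}
\]
\item Clear $(P'\setminus P)_c$ and $((P\setminus P')\cap\{y_2\ge t\})_c$.
\item Sweep the vertical wall over $\partial^\circ P'$ from level $c$ towards the boundary of $X$, in our direction. If all of it is cleared, stop. Otherwise it is cleared as far as some level $c'$, and contains an obstacle strictly between $c$ and $c'$. Continue with $(P',c')$.
\end{enumerate}
\end{algo}

\emph{Step 2 succeeds.} The previous level has an obstacle of class $\tau$, and the current level has one of another class. (By Lemma~\ref{types}, this cannot happen in the first round.) Try to clear a level halfway between them. If an obstacle appears, use its level to replace one of the two, according to whether its class is $\tau$. By Lemma~\ref{types} the two levels can never become adjacent. So one of the first $O(L)$ attempts succeeds.

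\emph{Step 4 succeeds.} In every case $P'$ is an upper set that contains the boxes of $\cP_5$ and misses those of $\cP_0$. Suppose an obstacle is returned. By Lemma~\ref{select}, it has a box $r$ comparable with some $p\in\cP_0$ and some $p'\in\cP_5$.

Suppose $r$ lies in $P'\setminus P$. Then $r\prec p$ would put $p$ in $P'$, while $p\prec r$ would put $r$ in $P$. Suppose instead that $r$ lies in $(P\setminus P')\cap\{y_2\ge t\}$. Then it comes after $p'$ in $y_2$, so $p'\prec r$, which puts $r$ in $P'$. Each possibility is a contradiction.

Steps 1 and 4 together clear $(P\triangle P')_c$. When the algorithm stops, the staircase ends on a cleared horizontal set, possibly a part of $\partial X$. Rule (R1), followed by one use of (R3) per vertical wall, gives the region $E$. It remains to show that there are $O(L)$ rounds.

\emph{Case II takes one round.} Suppose Step 5 returns an obstacle. Choose $r$ in it, $p\in\cP_k$ and $p'\in\cP_{k+1}$ in general position. The wall lies below level $c$, within $x_2\ge\rho+h$ and $x_4\ge o_4$. On one of its two parts $x_2$ is fixed, and on the other $x_4=o_4<p'_4$. This contradicts Lemma~\ref{forbidden}(b).

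\emph{Cases I and III take $O(L)$ rounds.} Use superscripts for the groups of round $s$, and write $[\ell_s,\rho_s]$ for its interval. We prove two claims about rounds that reach Step 3.

\smallskip
(i) \emph{The groups $\cP_1^{s+1},\dots,\cP_4^{s+1}$ lie in $y_2\ge\ell_s$. In particular, $\ell_{s+1}\ge\ell_s$.}

Otherwise all of $\cP_0^{s+1}$ lies in $y_2<\ell_s$. It also lies in the set $P'$ of round $s$. In Case III this is already impossible. In Case I, Lemmas~\ref{select} and~\ref{across}(a) give $p''\in\cP_0^{s+1}$ and $p\in\cP_k^s$ with $p''\prec p$. Then $p$ lies in the upper set $P'$, contrary to its definition.

\smallskip
(ii) \emph{If $s<s'$ and the obstacles found in Step 1 of these rounds have the same graph, then $\cP_1^{s'},\dots,\cP_4^{s'}$ lie in $y_2\le\rho_s$.}

Otherwise all of $\cP_5^{s'}$ lies in $y_2>\rho_s$. Choose, in general position, $p\in\cP_k^s$, $p'\in\cP_{k+1}^s$, $p''\in\cP_5^{s'}$, and a box $r$ of the obstacle from Step 5 of round $s$. The box $r$ lies strictly between the levels of $p'$ and $p''$.

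In Case I, Lemma~\ref{across}(a) gives $p'\prec p''$. Since $r$ lies in $y_1\le o_1$ and $y_5\le o_5$, we have $r_1<p'_1,p''_1$ and $r_5>p'_5,p''_5$. This contradicts Lemma~\ref{forbidden}(a). In Case III we have $p''_2<p'_2<r_2<p_2$, which contradicts Lemma~\ref{forbidden}(c).

\smallskip
By (i) and (ii), whenever a graph recurs, both candidate intervals of Step 3 lie inside the interval chosen at its previous occurrence. The candidates are disjoint, so the chosen interval is at most half as long. Its length is always at least $h$, and there are at most $2^{36}$ graphs. Hence there are $O(L)$ rounds, each of which is fast.
\end{proof}

\section{A Fully PTAS for 6 Players with Monotone Utility Functions}

\begin{theo}\label{main}
For six players with monotone $K$-Lipschitz utility functions and $0<\epsilon\le K$, an $\epsilon$-envy-free division with five cuts can be found deterministically with $\log^{O(1)}(2K/\epsilon)$ value queries. If the utility functions are given by polynomial time algorithms, the running time is polynomial in the input size, with $K$ and $\epsilon$ written in binary.
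\end{theo}

The algorithm maintains a certified odd region $\Omega$ whose boundary is cleared. Initially $\Omega=X$. To \emph{split} $\Omega$ by a region $E$ means to replace it by whichever of $\Omega\cap E$ and $\Omega\setminus E$ is certified by Lemma~\ref{index}(b). This is allowed when both boundaries are cleared, and in particular when $\partial E$ is cleared.

\begin{algo}
Start with $[c_0,c_1]=[0,1]$.
\begin{enumerate}
\item If $c_1-c_0=h$, go to Step 4. Otherwise put $c=(c_0+c_1)/2$ and $[a_0,a_1]=[0,1]$.
\item While $a_1-a_0>h$, put $a=(a_0+a_1)/2$ and apply Lemma~\ref{escape} on both sides of level $c$, obtaining $E^+$ and $E^-$. Split $\Omega$ by $E=E^++E^-$. If the part inside $E$ is kept, set $a_1=a$. Otherwise set $a_0=a$.
\item Clear the strip $\{x_3=c,\ a_0\le x_2\le a_1\}$ and split $\Omega$ by $\{x_3\le c\}$. Replace $[c_0,c_1]$ by the half corresponding to the part kept, and return to Step 1.
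\item Start from the box $\{c_0\le x_3\le c_1\}$. Repeatedly bisect the box, clear the common facet of its halves, split $\Omega$ accordingly, and keep the half that contains $\Omega$. When one cell remains, output the solution given by Lemma~\ref{index}(c).
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{main}]
Throughout, $\Omega$ lies in the slab $c_0\le x_3\le c_1$. The split in Step 2 is allowed because
\[
\partial E=(\partial E^++H_c)+(\partial E^-+H_c)
\]
is cleared.

Step 2 maintains the following invariant: every uncleared 4-cell of level $c$ that is a facet of a cell of $\Omega$ lies in $a_0\le x_2\le a_1$. To see this, let $e$ be an uncleared cell of the level. Since $\partial E^++H_c$ is cleared, $e$ belongs to $\partial E^+$ exactly when it belongs to $H_c$. Since $E^+$ lies above the level, this says that the 5-cell above $e$ belongs to $E^+$ exactly when $e$ belongs to $H_c$. The same holds below. So both 5-cells at $e$ lie in $E$ if $e$ lies in $x_2\le a$, and neither does otherwise. The invariant follows.

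The strip in Step 3 has width $h$, so Lemma~\ref{subdivide} clears it. By the invariant, all new boundary cells of the next split are then cleared. Each wall in Step 4 has an $x_3$-side of length $h$, so it too can be cleared. This proves correctness.

There are $O(L^2)$ splits and $O(L^2)$ uses of Lemma~\ref{escape}. Hence the list always has $L^{O(1)}$ boxes, and $\Omega$ is a Boolean combination of $L^{O(1)}$ boxes. Cutting $X$ at all coordinates of these boxes gives a product grid of size $L^{O(1)}$. It represents $\Omega$ and tiles $\partial\Omega$ by good boxes. By Lemma~\ref{index}(b), the sizes of the certificates do not accumulate, so every split is fast.

The utility functions are used only to compute demand graphs, by comparing values at points with $O(L)$ bits. The bound on the running time follows.
\end{proof}

In the Robertson--Webb model, a player may also be asked to cut off an interval of a given value from a given starting point. For measures, these queries remove the need for a Lipschitz bound.

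\begin{theo}\label{measures}
For six players whose utilities are nonatomic probability measures, an $\epsilon$-envy-free division with five cuts can be found deterministically with $\log^{O(1)}(2/\epsilon)$ Robertson--Webb queries, for every $0<\epsilon\le1$.
\end{theo}

This follows from Theorem~\ref{main} by the quantile reduction of Mackenzie and Suzuki~\cite[Proposition C.5]{MS}. Appendix A.4 gives the short argument.

Polylogarithmic bounds hold in both models for at most five players~\cite{DQS,BN,HR,MS,FHLT}. For every fixed $n\ge7$, deterministic protocols need $\Omega(\epsilon^{-1/3})$ Robertson--Webb queries, even for measures whose densities are bounded by a constant depending only on $n$~\cite[Theorem 4.1]{MS}. Together with our two theorems, this completes the classification.

\begin{coro}
Fix the number $n$ of players. An $\epsilon$-envy-free division with $n-1$ cuts can be found deterministically with polylogarithmically many queries if and only if $n\le6$. This holds for monotone Lipschitz utilities with value queries, and for nonatomic probability measures with Robertson--Webb queries.
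\end{coro}

\section{Discussion and Conclusion}

Our algorithm locates the threshold, but its exponent and constants are far too large for practical use. For six measures the best known lower bound is $\Omega(\log(1/\epsilon))$, and the true power of the logarithm remains open. It would also be interesting to find a six-player procedure based only on the intermediate value theorem, as~\cite{FHLT} does for five players.

\appendix
\section*{Appendix}

\subsection*{A.1 Proof of Lemma~\ref{subdivide}}

Let $k$ be the dimension of $F$. The procedure is recursive. A call receives a $k$-box and a set $J$ of $f$ free coordinates, such that all sides outside $J$ have length at most $g_{f+1}$. In the first call $J$ contains all free coordinates. If $f=0$, the box is either good, or is bad and gives a solution. For $f\ge1$ we need the following claim.

\medskip\noindent
\textbf{Claim.} \emph{Let $B,B'$ be bad $k$-boxes with the same demand graph. Suppose their sides outside $J$ are equal and have length at most $g_{f+1}$, and their sides in each coordinate of $J$ are at least $g_f$ apart. Then $f\notin\{2,3\}$. If $f=1$, the two boxes give a solution.}

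\begin{proof}
Let $J=\{j\}$, with $B$ to the left of $B'$. Take a corner $x$ of $B$ with $x_j=b_j$, and a perfect matching of the common graph. Suppose player $i$ receives piece $m$, and let $m'\ne m$. Put $D=B$ if $m=j$ or $m'=j+1$, and $D=B'$ otherwise. By monotonicity, at $x$ piece $m$ is worth at least $\ou_{im}(D)-4g_2$, and piece $m'$ is worth at most $\uu_{im'}(D)+4g_2$. Since $\ou_{im}(D)\ge\uu_{im'}(D)$, we have a solution.

Now let $f\in\{2,3\}$. There is a sign vector from $B$ to $B'$ with support $J$. Let $T,U,Z$ be the sets of pieces that grow, shrink and stay, and let $q\le f-1$ be the number that slide. The sets $T$ and $U$ are nonempty. By Lemma~\ref{compare} the three sets have disjoint neighborhoods, so their surpluses add up to at most $q$.

Suppose $k=4$. If $Z=\emptyset$, then $J=\{1,3,5\}$ and $q=0$. But whichever of $T,U$ misses piece 4 has positive surplus by Property~\ref{surplus}. If $Z\ne\emptyset$, then at least two of the three surpluses are positive, so $q=2$. The three sets then contain four pieces in all. None of them is a triple, so all three surpluses are positive. In both cases the sum exceeds $q$.

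Suppose $k\le3$. Work in a balanced subgraph $G_0$ with $5-k$ components that witnesses Definition~\ref{bad}. If the pieces that do not slide are partitioned into $s$ nonempty sets with disjoint neighborhoods, then
\begin{equation}\label{count}
s\le 5-k+\max(q-1,0).
\end{equation}
Indeed, at most $q$ of the sets have positive surplus, and each of the others consists of whole components. If some set has positive surplus, the others use at most $4-k$ components.

If $k=3$ and $f=2$, then $Z\ne\emptyset$ and $q\le1$, so $T,U,Z$ violate~\eqref{count}. Otherwise $f=k$. The pieces in $Z$ then have fixed endpoints, and the strict inequality in the definition of $G(B)$ shows that no two of them share a neighbor. Let $J$ consist of $d$ maximal runs of consecutive integers. Then $|Z|=6-k-d$ and $q\le k-d$. Applying~\eqref{count} to $T$, $U$ and the single pieces of $Z$ gives
\[
3-d\le\max(k-d-1,0).
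\]
This forces $d=3$, so $J=\{1,3,5\}$ and $q=0$. Now $T$ and $U$ are triples of surplus zero. Hence $G_0$ is a split graph, which Definition~\ref{bad} excludes for these coordinates.
\end{proof}

We now describe a call with $f\ge1$. The multiples of $g_f$ cut each side in $J$ into \emph{units}. We maintain a partition of each such side into intervals made of units. Initially it consists of the first unit, the last unit, and whatever lies between them. These partitions divide the box into \emph{blocks}. A block is \emph{active} if it is bad and none of its sides in $J$ is a single unit. The $J$-sides of an active block have endpoints in $g_f\mathbb Z$ and lie in the interior of the original sides.

In each round, greedily choose a maximal family of active blocks whose sides are pairwise disjoint in every coordinate of $J$. If it has at least $M=600\cdot2^{36}$ members, then $600$ of them have the same graph. For $f=4$ they form an obstacle, and we return it. For $f\le3$, the Claim shows that $f=1$ and gives a solution.

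Otherwise, bisect every partition interval that has more than one unit and meets the corresponding side of a chosen block. Divide its units as evenly as possible. This adds at most $3M$ intervals per coordinate. By maximality, every active block is bisected in some coordinate.

A part of an inactive block is inactive. So a block that is active after $t$ rounds has been bisected at least $t$ times, and after $O(L)$ rounds there are no active blocks. At that point there are $O(L^f)$ blocks. Keep the good ones. Each bad one has a side in $J$ of length at most $g_f$. Remove that coordinate from $J$ and recurse on the block.

The recursion has depth at most four, so the procedure is fast. An obstacle can be returned only by the first call, with $k=4$. If a side has length $h$, that call has no active block. \qed

\subsection*{A.2 Proof of Proposition~\ref{carrier}}

Let $\Gamma$ be the cone that defines $C(B)$. Suppose it is not a linear subspace, and take $z$ in its relative interior. Then $-z\notin\Gamma$, so $\Gamma\setminus\{0\}$ is star-shaped about $z$. Hence $C(B)$ is contractible.

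Suppose $\Gamma$ is a subspace. Then $0$ is a convex combination of all the excess demand vectors, with positive coefficients. The same combination of the players' choices is a doubly stochastic matrix with support $G^*(B)$. So $G^*(B)$ is balanced, say with $m$ components. The space $\Gamma$ is spanned by the vectors $e_j-e_{j'}$ for pieces with a common neighbor, and so has dimension $6-m$. Thus $C(B)$ is a sphere of dimension $5-m$, empty if $m=6$. The graph $G(B)$ equals $G^*(B)$ or contains a split graph, so it has a perfect matching.

Finally, let $B$ be a $k$-box with $k\le4$ and $\widetilde H_k(C(B))\ne0$. Then $m=5-k$. For $k=4$ this says that $B$ is bad. For $k\le3$ the graph $G^*(B)$ is disconnected. The rule that joins all players to piece 4 always produces a connected graph, so it did not apply. Hence $G(B)=G^*(B)$, and this is not one of the split graphs excluded in Definition~\ref{bad}. Again $B$ is bad. \qed

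\subsection*{A.3 Proof of Lemma~\ref{index}}

A frame \emph{refines} a family of boxes if each of them is a union of members of the frame of the same dimension. If a frame $\cF'$ refines a frame $\cF$, then any labeling of $\cF'$ induces a labeling of $\cF$ by summation. We first establish three facts.

\medskip\noindent
\textbf{Fact 1.} \emph{Given $m$ boxes, each a good 4-box or of dimension at most three, a refining frame with the same union can be built in time $(mL)^{O(1)}$.}

For $k=4,3,\dots,0$, collect the given $k$-boxes and the facets of the $(k+1)$-boxes already placed in the frame. Cut them at all of their endpoint coordinates and delete repetitions. For $k=4$ the resulting boxes are good. For $k\le3$, tile each of them by Lemma~\ref{subdivide}. Each of the five stages increases the size polynomially.

\medskip\noindent
\textbf{Fact 2.} \emph{For two labelings $\phi,\phi'$ of a frame, there are chains $D(B)$ in $C(B)$ such that $\phi(z)+\phi'(z)=\partial D(z)$ for every cycle $z$ of the frame.}

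This is the acyclic carrier argument~\cite[\S13]{Munkres}. Define $D$ by increasing dimension. For a $k$-box $B$, the chain $\phi(B)+\phi'(B)+D(\partial B)$ is a reduced $k$-cycle in $C(B)$. By Proposition~\ref{carrier} it bounds a chain there, which we take as $D(B)$. Summing over $z$ proves the fact.

\medskip\noindent
\textbf{Fact 3.} \emph{Given a frame of $m$ boxes, one can find a labeling or a solution in time $(mL)^{O(1)}$.}

We use induction on the dimension of the frame, and label its boxes by increasing dimension. If a point has an empty carrier, Proposition~\ref{carrier} gives a solution. Otherwise assign it a vertex of its carrier. For a $k$-box $B$ with $k\ge1$, choose a chain in $C(B)$ with boundary $\phi(\partial B)$, if there is one. This is a linear system of constant size.

If there is none, then $B$ is \emph{essential}: we hold a frame $\cF$ tiling $\partial B$, with a labeling for which $\phi(\partial B)$ does not bound in $C(B)$. We show that an essential box leads to a solution. If it is a single cell, its carrier is not contractible, and Proposition~\ref{carrier} applies.

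Otherwise bisect a longest side, as evenly as the grid allows, into boxes $B_1$ and $B_2$. By Fact 1, build frames $\cF_1$ and $\cF_2$ from the facets of $B_1$ and $B_2$, respectively. Then build a frame refining $\cF\cup\cF_1\cup\cF_2$. It has dimension $k-1$, so by induction we find a solution or a labeling $\phi'$. By Fact 2 for $\cF$, the cycle
\[
\phi'(\partial B)=\phi'(\partial B_1)+\phi'(\partial B_2)
\]
does not bound in $C(B)$. So some $\phi'(\partial B_i)$ does not bound in $C(B)$, nor in its subset $C(B_i)$. Thus $B_i$ is essential, with frame $\cF_i$ and the induced labeling.

We discard the other frames and continue with $B_i$. The frame $\cF_i$ was built from at most eight boxes, so sizes do not accumulate. After $O(L)$ bisections we reach a cell. The induction has constant depth, which proves Fact 3.

\medskip\noindent
\emph{Proof of (a).} Tile $\partial X$ by 4-boxes of side $1/8$. Attach piece $j$ to the facet $x_j=0$, and piece $j+1$ to the facet $x_j=1$. Let $B$ be a box in a facet, with sides of length at most $1/8$, and let $m$ be the attached piece. This piece has nonpositive length throughout $B$, so $\ou_{im}(B)\le0$ for every $i$. The six numbers $a_j-b_{j-1}$ add up to at least $1/2$, so some $\uu_{ij}(B)$ is positive. Hence piece $m$ has no neighbor. It follows that $B$ is good, $G^*(B)=G(B)$, and $z_m<0$ on $C(B)$.

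By Facts 1 and 3, we obtain a frame refining this tiling and a labeling $\phi$. Let $\lambda(x)=(x_j-x_{j-1}-1/6)_{j=1}^6$. This is an affine bijection from $\mathbb R^5$ to the sum-zero hyperplane, and it vanishes at an interior point of $X$. So $\lambda/\|\lambda\|$ is a homeomorphism from $\partial X$ to $\mathbb S$.

For a box $B$ of the frame, let $A(B)$ consist of the points of $\mathbb S$ that are negative in every coordinate attached to a facet containing $B$. It contains both $C(B)$ and the image of $B$ under $\lambda/\|\lambda\|$. It is contractible, being cut out by a nonempty convex cone that misses the origin. It also increases with $B$. The argument of Fact 2, with $A$ in place of $C$ and with singular chains, shows that $\phi(\partial X)$ is homologous to the image of $\partial X$ under the homeomorphism. So $\phi(\partial X)$ is the fundamental cycle.

\medskip\noindent
\emph{Proof of (b).} Let $\Omega=\Omega_1+\Omega_2$, and let $\cF$ be the frame of the old certificate. Build frames $\cF_1,\cF_2$ from the two given tilings alone. Label a common refinement of the three frames by $\phi'$. By Fact 2, $\phi'(\partial\Omega)=\phi'(\partial\Omega_1)+\phi'(\partial\Omega_2)$ is the fundamental cycle. The only other 4-cycle of $\mathbb S$ is zero, so one of the summands is the fundamental cycle. The corresponding $\cF_i$, with the induced labeling, is the new certificate.

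\medskip\noindent
\emph{Proof of (c).} If the cell $B$ is odd, then $C(B)$ contains the fundamental cycle, so $C(B)=\mathbb S$. By Proposition~\ref{carrier}, $G(B)$ has a perfect matching, which gives a solution. \qed

\subsection*{A.4 Proof of Theorem~\ref{measures}}

Let $F_i$ be the distribution function of player $i$, and let $M=\lceil8/\epsilon\rceil$. For $0<k<M$, a cut query gives a point $q_{ik}$ with $F_i(q_{ik})=k/M$. We ask for it only when needed, and reuse the first answer.

Merge these six increasing lists with $0$ and $1$ into $0=z_0\le\dots\le z_R=1$, breaking ties by player. Here $R\le6M$. No $q_{ik}$ lies strictly between consecutive entries, so $F_i(z_{t+1})-F_i(z_t)\le1/M$. The rank of any $q_{ik}$ is found by binary search in the other lists. Hence any $z_t$ is found with $O(\log^2M)$ queries.

Put $\widetilde F_i(t/R)=F_i(z_t)$ and interpolate linearly. The resulting measures are $6$-Lipschitz, and a value query to one of them costs $O(\log^2M)$ original queries. Apply Theorem~\ref{main} with tolerance $\epsilon/2$. Round each cut down to a point $t/R$, and cut the original cake at $z_t$. Each value of a distribution function changes by at most $1/M$, so the envy is at most $\epsilon/2+4/M\le\epsilon$. \qed

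\end{document}
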